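\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{flushleft}
{\Large\bf From frozen wiring to independent inputs: A population equation valid at all late times for sparse networks of noisy spiking neurons with small synapses}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Population theories of sparse random networks assume that the presynaptic partners of a neuron fire like independent samples from their population. In a network of size $N$ with fixed wiring, the usual justification expires after about $\log N$ time steps, so it says nothing about stationary states. Here we prove the assumption at all late times, for the following networks. Neurons evolve in discrete time and have finite memory, which may include reset, refractoriness and adaptation. Their firing probability is smooth in the input and, outside the refractory period, bounded away from $0$ and $1$. Each projection is random with in- and out-degree $C$ and has synaptic weight $g/\sqrt C$. The coupling $g$ is arbitrary. The degree $C$ stays fixed as $N\to\infty$, but must exceed a non-explicit threshold that depends on $g$ and on the model. We show that for a typical wiring, from every initial state and after a transient independent of $N$, the spike-train statistics obey the non-Gaussian self-consistent equation of the sparse theory to any prescribed accuracy, except with probability $e^{-cN}$. No stability of the population dynamics is assumed. In particular, the stationary states of large networks solve this equation, and the wiring cannot sustain persistent differences between neurons of the same population.

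\section*{Author Summary}
Models of cortical circuits treat neurons of one type as interchangeable and ignore which cell is connected to which. A real circuit, however, uses the same connections again and again. Over time, activity might settle into a pattern tailored to those particular connections, and a description by populations would then fail. We prove that this does not happen in a broad class of large random networks of noisy neurons, provided that each synapse is weak. The combined effect of all synapses may be arbitrarily strong.

\section*{Introduction}
Schwalger, Deger and Gerstner derived stochastic equations for interacting populations of spiking neurons with spike-history effects \cite{SDG}. Their derivation begins by replacing a random network of fixed in-degree with a fully connected one. This keeps the input that all neurons share and discards the part that differs between neurons. Their simulations show that the replacement fails when the coupling is strong. They identify the sparse limit, in which input and output spike trains must have matching statistics, as a hard problem. Later work restores the discarded input for Poisson neurons by redrawing the wiring at every spike \cite{Greven}, which removes its temporal correlations.

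The standard proposal for the sparse limit is to drive a model neuron with independent copies of its own output. This idea underlies the theory of asynchronous irregular activity \cite{vVS,Brunel} and the iterative computation of spike-train spectra \cite{Lerchner,Dummer,Wieland}. It is justified by the observation that the ancestors of a neuron form a tree, so that its inputs have no common cause \cite{DP,DGZ}. The observation leads to exact equations \cite{Metz,MetzPC} and to limit theorems on bounded time intervals \cite{LRW}. The limit theorems for dense random networks in \cite{BAG,Touboul} also concern bounded intervals.

The theory is mostly applied to stationary states, where this justification is unavailable. After about $\log N/\log C$ steps, the ancestors of a neuron fill the network. The state then depends on the wiring and could hold a pattern of firing rates or phases adapted to it. One can show that the mean-field equations of noisy asymmetric spin systems have no frozen solutions \cite{HGS,CS,Hatchett}, but such calculations presuppose that the equations hold at long times. Classical coupling arguments do not close the gap, because they require the summed influence of all inputs to be small. For weights $g/\sqrt C$, this sum is of order $g\sqrt C$.

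In this paper we close the gap for noisy neurons with finite memory and small synapses, on random graphs with fixed in- and out-degree. The result is exact at a fixed, sufficiently large degree, with neither a diffusion nor a Poisson approximation. It allows any coupling $g$, any time-dependent stimulus, and initial states chosen with knowledge of the wiring. It also applies when the population activity is multistable, oscillatory or chaotic.

The theorem and its consequences are stated in {\sc Results}. Its limitations and the origins of the method are described in {\sc Discussion}. The proof is given in {\sc Methods}.

\section*{Results}

\subsection*{Network model}
\paragraph{Wiring.}
There are $M$ populations of $N$ neurons. For each ordered pair $(\alpha,\beta)$ of populations we draw $C$ independent uniform permutations $\pi^{\alpha\beta}_1,\dots,\pi^{\alpha\beta}_C$ of $\{1,\dots,N\}$ and keep them fixed. Neuron $i$ of population $\alpha$ has the spike train $s_i^\alpha\in\{0,1\}^\Z$ and receives the inputs
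\begin{equation}\label{eq:input}
x_i^{\alpha\beta}(t)=\frac1{\sqrt C}\sum_{c=1}^C s^\beta_{\pi_c^{\alpha\beta}(i)}(t),\qquad \beta=1,\dots,M .
\end{equation}

\paragraph{Neurons.}
The spikes at times $t\le0$ form an arbitrary \emph{history}. At each time $t\ge1$ the neurons fire independently given the past. The firing probability is a function $p_t^\alpha$, the \emph{firing law}, of the neuron's own spikes and inputs during the preceding $L$ steps. Fix $r\le L$, $\delta>0$ and constants $\Lambda_1,\Lambda_2,\dots$. We assume that all $p_t^\alpha$, $t\in\Z$, lie in the class $\cK$ of functions with two properties:
\begin{itemize}
\item[(H1)] $p=0$ if the neuron fired during the last $r$ steps, and $\delta\le p\le1-\delta$ otherwise.
\item[(H2)] For every $k$, the partial derivatives of order $k$ with respect to the inputs are bounded by $\Lambda_k$.
\end{itemize}

The main example is the generalized integrate-and-fire neuron of \cite{SDG}, in discrete time and with its kernels cut off after $L$ steps. Given the neuron's own recent spikes, its distance to threshold $u-\vartheta$ is an affine function of the inputs. Outside the refractory period we take
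\[
p=\delta+(1-2\delta)\bigl[1-\exp\bigl(-\lambda_0\Delta t\,e^{(u-\vartheta)/\Delta_u}\bigr)\bigr],
\]
which is exponential escape noise with an arbitrarily small floor and cap. For any synaptic weights $g^{\alpha\beta}/\sqrt C$, condition (H2) holds with constants that depend on neither $C$ nor the stimulus. The weights need not be balanced. A ratio of four excitatory neurons to one inhibitory neuron is obtained by making four of five populations identical.

\subsection*{Population equation}
Let $\mu=(\mu^1,\dots,\mu^M)$ be probability distributions on spike trains. Draw $C$ independent trains from each $\mu^\beta$ and feed them to one neuron with firing laws $(p_t^\alpha)_{t\in\Z}$. Denote the distribution of its output by $(\cT\mu)^\alpha$. The population equation of the sparse theory is
\begin{equation}\label{eq:pop}
\mu=\cT\mu .
\end{equation}
It is a forward recursion, since the output up to time $t$ depends only on inputs before $t$.

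In the network, let $\hat\mu^\alpha$ be the empirical distribution of the spike trains of population $\alpha$ in a single run. Its mean is the population activity $A^\alpha(t)$, and we write $\hat Q^\alpha(t,u)$ for its covariance. Let $F$ be a function of the spikes of a neuron and its $MC$ presynaptic partners in a window of fixed length. Write $F_i^\alpha(t)$ for its value at neuron $i$ in the window ending at $t$. Write $\langle F\rangle_t^\alpha$ for its expectation in the sampling experiment above, with $\mu=\hat\mu$.

\begin{theorem}
Fix $M$ and a class $\cK$ satisfying (H1) and (H2). There is a $C_0$ such that for each $C\ge C_0$ there are sets $\cW_N$ of wirings, of probability tending to one as $N\to\infty$, with the following property. For every $F$ and $\varepsilon>0$ there are $t_0$, $N_0$ and $c>0$ such that
\begin{equation}\label{eq:main}
\Prob\Bigl(\Bigl|\frac1N\sum_{i\in B}\bigl(F_i^\alpha(t)-\langle F\rangle_t^\alpha\bigr)\Bigr|>\varepsilon\Bigr)\le e^{-cN}
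\end{equation}
for all $N\ge N_0$, all wirings in $\cW_N$, all firing laws in $\cK$, all histories, all $\alpha$, all $t\ge t_0$ and all $B\subset\{1,\dots,N\}$. The probability refers to the spiking noise only. The laws, the history and $B$ may depend on the wiring, and $B$ may also depend on the spikes up to time $t-t_0$.
\end{theorem}

If $B$ is the whole population, Eq.~\eqref{eq:main} says that presynaptic partners behave as independent samples and that $\hat\mu$ satisfies Eq.~\eqref{eq:pop}. By a union bound, this holds simultaneously at all times between $t_0$ and $e^{cN/2}$. The freedom to choose $B$ says that every macroscopic group of neurons has the statistics of its population, however the group is selected from the wiring and the earlier activity.

\subsection*{Stationary states and homogeneity of populations}

\begin{corollary}
Under the assumptions of the theorem, let $C\ge C_0$ and take the wirings from $\cW_N$.
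\begin{itemize}
\item[(a)] Suppose that the firing laws do not depend on time. Then the network has a unique stationary law. Under this law, every limit point of the distribution of $\hat\mu$ as $N\to\infty$ is supported on solutions of Eq.~\eqref{eq:pop} on $\Z$. If there is only one solution, $\hat\mu$ converges to it in probability.
\item[(b)] Put $\tilde s_i^\alpha=s_i^\alpha-A^\alpha$. For arbitrary firing laws and histories, both
\[
\frac1N\sum_i\Bigl(\frac1T\sum_{t=1}^T\tilde s_i^\alpha(t)\Bigr)^2
\quad\text{and}\quad
\frac1{N^2}\sum_{i,j}\Bigl(\frac1T\sum_{t=1}^T\tilde s_i^\alpha(t)\tilde s_j^\beta(t)\Bigr)^2
\]
tend to zero in expectation as $N,T\to\infty$ in any manner.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The network is a finite Markov chain that can reach the silent state from every state, which gives uniqueness. Eq.~\eqref{eq:main} holds for every history, hence under the stationary law. The map $\cT$ is continuous on a compact space (Lemma~\ref{lem:neuron}).

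(b) For $u\le t-t_0$, apply Eq.~\eqref{eq:main} with $F=s(t)$, once to the whole population and once to $B=\{i:s_i^\alpha(u)=1\}$. This gives $\E|\hat Q^\alpha(t,u)|\le2\varepsilon+2e^{-cN}$. The two expressions equal $T^{-2}\sum_{t,u}\hat Q^\alpha(t,u)$ and $T^{-2}\sum_{t,u}\hat Q^\alpha(t,u)\hat Q^\beta(t,u)$.
\end{proof}

Thus almost all neurons of a population have the same long-run rate, and the population activities account for almost all pairwise correlations.

\subsection*{Why the wiring cannot hold a pattern}
Give each neuron the distribution of its spike train conditioned on the wiring and on the state long ago. The theorem follows once these distributions are shown to coincide. There are three reasons why they do.

First, a pattern can be correlated with a random wiring only by spending information. A pattern that can be reconstructed from the inputs of each neuron has no information to spend. We build an auxiliary noisy network in which any persistent pattern can be reconstructed in this way.

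Second, a pattern that is uncorrelated with the wiring fades, because spiking noise takes up part of the output variance at each passage through a neuron. Together, these two steps show that patterns are small when $C$ is large.

Third, small patterns decay in the linear approximation. They could survive only by concentrating on rare, strongly driven neurons. The rare neurons carry too little information to arrange this. Hence patterns vanish exactly at a fixed $C$.

\section*{Discussion}

\subsection*{Relation to mesoscopic population models}
The theorem identifies what should replace the full-connectivity approximation of \cite{SDG} in these sparse networks. The summed input from a population has mean $CA(t)$, which that approximation keeps. It also has covariance $C\hat Q(t,u)$ across neurons, and all its higher cumulants are $C$ times those of $\hat\mu$. A closed description at the level of populations therefore exists at late times, but its state variable is the distribution of spike trains. Any macroscopic long-term memory of the network resides in this distribution.

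\subsection*{Theoretical aspects}
Several ingredients come from elsewhere. The counting inequality is that of Bowen \cite{Bowen} and of Backhausz and Szegedy \cite{BS18}, who also used such inequalities to prove that eigenvectors of random regular graphs are Gaussian \cite{BS19}. The spectral bound combines \cite{BC} and \cite{Haagerup}. Lemma~\ref{lem:stat} adapts the splitting into compact and weakly mixing parts from \cite{Furstenberg,Zimmer}. Lemma~\ref{lem:gauss} extends the convexity argument against frozen solutions \cite{HGS,Hatchett} to neurons with memory, and Lemma~\ref{lem:stab} uses an argument of Datko type \cite{Datko}. Combining a Gaussian limit with an expansion for small signals follows Sly's treatment of reconstruction on trees \cite{Sly}. There the subtrees are conditionally independent by construction, whereas here their independence is what must be proved. The auxiliary network and the information bound on rare neurons serve this purpose.

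\subsection*{Limitations}
The constants $C_0$ and $t_0$ come from compactness and are not explicit, so we cannot say whether cortical in-degrees exceed $C_0$. We prove nothing for $C<C_0$, for noiseless neurons or in continuous time. Unlike \cite{SDG}, we fix the out-degree as well as the in-degree, because the spectral bound needs it. Finally, the theorem describes neither the fluctuations of order $N^{-1/2}$ nor the rates of switching between solutions of Eq.~\eqref{eq:pop}.

\section*{Methods}
We take $M=1$ until the last subsection. The constants $K$, $c>0$ and $\kappa<1$ depend only on $\cK$ and may change from line to line. For a random variable $X$ we write $\bar X=X-\E X$ and $\|X\|=(\E X^2)^{1/2}$. The centered Gaussian law with covariance $R$ is $\gamma_R$, the order of quadratic forms is $\preceq$, entropy is $H$ and relative entropy is $D$. Sequence spaces carry the product topology. The class $\cK$ is compact under locally uniform convergence of all derivatives, and it is invariant under translations of the input.

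\subsection*{Response of a single neuron}
Fix $p\in\cK^\Z$ and an input $h\in\mathbb R^\Z$. Let the neuron fire when $\upsilon_t<p_t$, where the $\upsilon_t$ are independent and uniform on $[0,1]$. It is silent on $S=\{t:\upsilon_t>1-\delta/2\}$, and a run of $L$ consecutive elements of $S$ erases its own spike history. Such runs occur arbitrarily far in the past, so the rule defines a unique train $s$, the \emph{response} to $h$. Put $\phi_t(h)=\Prob(s(t)=1)$, which depends only on $h(u)$ for $u<t$. For finite $I\subset\Z$ put $s_I=\prod_{t\in I}s(t)$.

\begin{lemma}\label{lem:neuron}
\begin{itemize}
\item[(a)] The function $G(h)=\E[s_I\mid S]$ depends only on the coordinates in a set $U=U(I,S)$, whose size $n$ satisfies $\E e^{cn}\le K^{|I|}$. Each partial derivative of $G$ of order $k$ in which no variable occurs more than four times is bounded by $K^k$.
\item[(b)] We have $\delta^{r+1}\le\phi_t\le1-\delta$ and $|\partial_u\phi_t|\le K\kappa^{t-u}$. Any change of $h$ before time $u$ changes $\phi_t$ by at most $K\kappa^{t-u}$. The law of $s$ and the derivatives $\partial_u\phi_t$ are continuous in $(p,h)$.
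\item[(c)] $c\sum_ta_t^2\le\Var\bigl(\sum_ta_ts(t)\bigr)\le K\sum_ta_t^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Explore $S$ backwards from the largest element of $I$ until a run has been completed. Repeat from the largest element not yet covered, and let $U$ be the explored set. Then $n$ is a sum of at most $|I|$ independent lengths with exponential tails. Given $S$, the probability of an admissible spike pattern on $U$ is a product of factors. Each factor is constant or at least $\delta/2$. Each involves $L$ input variables, and each variable occurs in at most $L$ factors. Leibniz's rule and (H2) give the derivative bound.

(b) The bounds on $\phi_t$ follow from (H1), since silence always has conditional probability at least $\delta$. The rest follows from (a), since $\Prob(u\in U(\{t\},S))\le K\kappa^{t-u}$.

(c) If $(u,t]$ contains a run, then $s(t)$ is determined by the $\upsilon$'s in that interval. Hence $|\Cov(s(t),s(u))|\le K\kappa^{t-u}$, which gives the upper bound. For the lower bound, condition on the spikes outside one residue class modulo $L+1$. The remaining spikes are then independent. With probability at least $\delta^{2r}$ there is no other spike within distance $r$ of $t$. In that case the conditional odds of $s(t)$ are a product of $L+1$ ratios in $[\delta,1/\delta]$. So the variance is at least $c\sum a_t^2$, summed over the class. Now average over the classes.
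\end{proof}

\subsection*{Fields on the input tree}
Let $\mathbb T$ be the tree of finite words in $\{1,\dots,C\}$. Its root is $o$, and the children of $v$ are $v1,\dots,vC$. A word $v$ leads from neuron $i$ to a neuron $v(i)$, where $o(i)=i$ and $vc(i)=\pi_c(v(i))$.

\paragraph{Typical wirings.}
We choose $\cW_N$ so that the following hold uniformly on $\cW_N$ as $N\to\infty$.
\begin{itemize}
\item[(W1)] For each $k$ and all but $o(N)$ neurons $i$, the neurons $v(i)$ with $|v|\le k$ are distinct.
\item[(W2)] For each $k$, the map $x\mapsto(\sum_{|v|=k}a_vx_{v(i)})_i$ has norm at most $(k+1+o(1))(\sum a_v^2)^{1/2}$ on vectors with zero sum.
\item[(W3)] For each finite set $\Sigma$, the number of arrays $y\in\Sigma^N$ for which the tuples $(y_i,y_{\pi_1(i)},\dots,y_{\pi_C(i)})$ have empirical law $\nu$ is at most $\exp[N(H(\nu)-CH(\nu_o)+o(1))]$. Here $\nu_o$ is the common marginal of $\nu$.
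\end{itemize}
Each property holds with probability tending to one. For (W1), exploring a bounded number of edges produces a collision with probability $O(1/N)$. For (W2), the norm of a polynomial in independent random permutations, restricted to vectors with zero sum, converges in probability to its norm in the regular representation of the free group \cite{BC}. For words of length $k$, this norm is at most $(k+1)(\sum a_v^2)^{1/2}$ \cite{Haagerup}. A finite net makes the bound uniform in $a$. For (W3), there are at most $e^{NH(\nu)}$ arrays of tuples with law $\nu$. Each permutation is compatible with a given such array with probability $e^{-NH(\nu_o)+O(\log N)}$. Markov's inequality applies, as there are polynomially many $\nu$. A diagonal choice over $k$ and $|\Sigma|$ now defines $\cW_N$.

\paragraph{Fields.}
A \emph{field} is a random family $(x_v)_{v\in\mathbb T}$ that is a limit in law of $(x^N_{v(i)})_{v\in\mathbb T}$. Here $i$ is uniform, the arrays $x^N$ are deterministic, the wirings lie in $\cW_N$, and $N\to\infty$ along a subsequence. The arrays may depend on the wiring in any way.

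Every subtree of a field has the law of the whole, because the $\pi_c$ are bijections. Limits in law of fields are fields, by a diagonal argument. We may also attach to each vertex a measurable function of its subtree and again obtain a field. To see this, approximate the function in probability by continuous functions of finitely many labels.

We omit the index $o$ when no confusion arises. Define
\[
(Wx)_v=\frac1{\sqrt C}\sum_{c=1}^C\bar x_{vc},
\]
and let $\cI(y)$ be the relative entropy of the law of $(y_1,\dots,y_C)$ with respect to the product of its marginals.

\begin{lemma}\label{lem:field}
\begin{itemize}
\item[(a)] A bounded real field satisfies $\|W^kx\|\le(k+1)\|\bar x\|$ for $k\ge1$.
\item[(b)] A field with finitely many values satisfies $\cI(y)\le H(y_o\mid y_1,\dots,y_C)$.
\item[(c)] Let $x$ be a field. For $t=1,\dots,T$, let all vertices draw symbols $y_v(t)$ from a finite set, independently given $x$ and the earlier draws. Suppose that the probabilities depend only on $x_v$ and on the earlier draws of the children of $v$, are continuous in $x_v$, and are bounded below. Let $q$ be the product of the $T$ probabilities of the symbols drawn at the root. Then, for every positive probability kernel $\hat q(y_o\mid y_1,\dots,y_C)$,
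\[
\cI(y)\le\E\log(q/\hat q).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the limit of (W2). The exponent in (W3) equals $H(y_o\mid y_1,\dots,y_C)-\cI(y)$. For a field it is nonnegative, because at least one array exists. This is (b).

For (c), make the draws on the finite graphs. Each random choice affects a bounded number of neurons. By (W1) and the law of large numbers, the empirical law of the tuples converges in probability to their law on the tree. Likewise, the probability of the realized array is $\exp[N(\E\log q+o(1))]$. So at least $\exp[-N(\E\log q+o(1))]$ arrays have nearly this empirical law, and (W3) gives $-\E\log q\le H(y_o\mid y_1,\dots,y_C)-\cI(y)$. The conditional entropy is at most $-\E\log\hat q$.
\end{proof}

We will use the following consequence of (a) twice. Let $C\to\infty$, and suppose that, given a field $x$, the bounded vectors $y_1,\dots,y_C$ are independent. Suppose also that their conditional means $b_c$ and covariances $\Sigma_c$ are values of fields. Given $x$, the vector $Wy$ has mean $Wb$ and covariance $\E\Sigma+C^{-1/2}W\Sigma$. By (a) and Lindeberg's theorem,
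\begin{equation}\label{eq:clt}
\mathrm{law}(Wy-Wb\mid x)\to\gamma_{\lim\E\Sigma}\quad\text{in probability}.
\end{equation}

\subsection*{Reduction to states on the tree}
A \emph{tree state} consists of $p\in\cK^\Z$ and a field $(\theta_v,s_v)$, where $s_v$ is a spike train and $\theta_v$ a distribution on spike trains. We require that, given all the $\theta_v$, the trains $s_1,\dots,s_C$ are independent with laws $\theta_1,\dots,\theta_C$, and that $s_o$ is the response to $h=Ws$ and has law $\theta_o$. The state is \emph{homogeneous} if $\theta_o$ is deterministic.

\begin{proposition}\label{prop:main}
For all sufficiently large $C$, every tree state is homogeneous.
\end{proposition}

\begin{proof}[Proof of the theorem from Proposition~\ref{prop:main}]
By conditioning on the past up to time $t-t_0$, it suffices to prove Eq.~\eqref{eq:main} at $t=t_0$ for deterministic $B$. Suppose that no $t_0$ works. Then for each $T$ there is a sequence of wirings, laws, histories and sets $B$ for which the event in Eq.~\eqref{eq:main} at time $T$ has probability $e^{-o(N)}$.

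Let $\theta_i$ be the law of the train of neuron $i$, given the wiring and the history. Pass to a subsequence along which the firing laws converge, and so does the law of $(\one_B,\theta,s)$ on the input tree of a uniform neuron. Each $\upsilon_t$ of each neuron affects boundedly many neurons in bounded time. By the bounded differences inequality, the empirical law therefore lies in any given neighborhood of the limit with probability $1-e^{-\Omega(N)}$. So the limit is a field. Since $\langle F\rangle_T$ is continuous in $(p,\hat\mu)$, the limit satisfies
\begin{equation}\label{eq:bad}
\bigl|\E\bigl[\one_B\,(F(T)-\langle F\rangle_T)\bigr]\bigr|\ge\varepsilon ,
\end{equation}
where $\langle F\rangle_T$ is now computed from $\mu=\E\theta$. By (W1), given all labels $(\one_B,\theta)$, the trains of the children are independent with laws $\theta_c$. The train of the root has law $\theta_o$ and, given those of the children, follows the firing rule from time $1$ on.

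Move time $T$ to the origin and let $T\to\infty$ along a subsequence. By Lemma~\ref{lem:neuron} the influence of the root's history disappears. After absorbing the mean input $\sqrt C\,\E s(t)$ into $p$, we obtain a tree state whose conditional description also holds given $\one_B$. It is homogeneous, so the left side of Eq.~\eqref{eq:bad} tends to zero. This is a contradiction.
\end{proof}

\subsection*{Limit of many synapses}
Take $p\in\cK^\Z$, a covariance $R$ on $\Z$ and the law of a process $\xi$. Let $\zeta\sim\gamma_R$ be independent of $\xi$, and let $s$ be the response to $h=\xi+\zeta$. Put $m=\E[s\mid\xi]$ and $Q=\Cov(s)$. We call these data a \emph{limit state} if
\begin{itemize}
\item[(L1)] $\Cov(s-m)=R$;
\item[(L2)] each of the pairs $(m,\xi)$ and $(s,h)$ is a limit in law of $(x,Wx)$, for some $[0,1]^\Z$-valued fields $x$ with $C\to\infty$.
\end{itemize}
The process $\xi$ is the input generated by the pattern $m$, and it is not assumed to be Gaussian. The state is \emph{trivial} if $\bar m=0$ and $\xi=0$.

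By (L2), Lemma~\ref{lem:field}(a) and Fatou's lemma,
\begin{equation}\label{eq:bound}
\Bigl\|\sum a_t\xi(t)\Bigr\|\le2\Bigl\|\sum a_t\bar m(t)\Bigr\|,\qquad
\Bigl\|\sum a_th(t)\Bigr\|\le2\Bigl\|\sum a_t\bar s(t)\Bigr\| .
\end{equation}
By Lemma~\ref{lem:neuron}(b), $m$ is a continuous function of $(p,R,\xi)$. Hence the limit states form a compact set, which is invariant under time shifts.

Every sequence of tree states with $C\to\infty$ has a subsequence that converges to a limit state. Indeed, put $m_v(t)=\theta_v(s(t))$, $\xi=Wm$ and $R=\lim\Cov(s-m)$, and apply Eq.~\eqref{eq:clt}.

\begin{proposition}\label{prop:limit}
Every limit state is trivial.
\end{proposition}

\paragraph{An auxiliary network.}
The first lemma says that the input is Gaussian if the past of the pattern can be recovered from future spikes.

\begin{lemma}\label{lem:aux}
In a limit state, let $d(u)$ be the $L^2$ distance from $\bar m(u)$ to the linear span of $\{\bar s(t):t\ge1\}$. Then
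\[
D\bigl(\mathrm{law}(h)\,\big\|\,\gamma_Q\bigr)\le K\sum_{u\le0}\kappa^{|u|}d(u),
\]
where both laws are restricted to the times $t\ge1$.
\end{lemma}

\begin{proof}
\emph{Construction.} Choose an integer $n_*\ge1/(4c)$, with $c$ from Lemma~\ref{lem:neuron}(c). We define a covariance $V\preceq R$, vanishing when either argument is at most $0$, by recursion in time. Suppose that it is known at times before $t$. Put
\[
\psi_t(k)=\int\phi_t(k+z)\,\gamma_{R-V}(dz).
\]
Let $Z\sim\gamma_V$ be independent of $\xi$. Given $(\xi,Z)$, let the variables $n_*Y(u)$, $1\le u\le t$, be independent and binomial with parameters $n_*$ and $\psi_u(\xi+Z)$. Then $\E[Y\mid\xi]=m$. Extend $V$ to time $t$ by $V=\Cov(Y-m)$, which agrees with its earlier values.

To check that $V\preceq R$ persists, realize $Z$ as an independent summand of $\zeta$ at times before $t$. Then $\psi_u(\xi+Z)=\E[s(u)\mid\xi,Z]$ for all $u\le t$, and this equals $m(u)$ for $u\le0$. Conditional Jensen, Lemma~\ref{lem:neuron}(c) and (L1) give, on $(-\infty,t]$,
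\[
V\preceq\Cov\bigl(\E[s\mid\xi,Z]-m\bigr)+c\,\mathrm{Id}\preceq\Cov\bigl(\E[s\mid h]-m\bigr)+c\,\mathrm{Id}\preceq R .
\]

\emph{Realization on the tree.} Take fields $m_v$ as in (L2) and put $\xi_v=(Wm)_v$. For $t=1,\dots,T$ let $n_*y_v(t)$ be binomial with parameters $n_*$ and $\psi_t(k_v)$, where
\[
k_v(u)=\xi_v(u)\quad(u\le0),\qquad k_v(u)=(Wy)_v(u)\quad(u\ge1).
\]
We claim that, given the field $m$, the law of $k-\xi$ converges in probability to $\gamma_V$ as $C\to\infty$. Suppose this holds before time $t$. Then, up to time $t$, the conditional mean of $y-m$ tends to zero in $L^2$, and the expected conditional covariance of $y$ tends to $V$. The children's variables $y_c$ are conditionally independent. Eq.~\eqref{eq:clt} and Lemma~\ref{lem:field}(a) give the claim at time $t$. Thus $(\xi,k,y)$ converges in law to $(\xi,\xi+Z,Y)$.

\emph{Information balance.} Apply Lemma~\ref{lem:field}(c). For $\hat q$, use the same binomial probabilities with each $\xi(u)$, $u\le0$, replaced by $\hat\xi(u)=\sum_{t=1}^Ta_{ut}k(t)$. This is a function of $y_1,\dots,y_C$. If the $y_c$ were independent, the law of $Wy$ would converge to $\gamma_{\Cov(Y)}$. Data processing and lower semicontinuity therefore give, on $[1,T]$,
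\[
D\bigl(\mathrm{law}(\xi+Z)\,\|\,\gamma_{\Cov(Y)}\bigr)\le\lim\E\log(q/\hat q)
\le K\sum_{t\ge1}\sum_{u\le0}\kappa^{t-u}\|\xi(u)-\hat\xi(u)\| .
\]
The last step uses Lemma~\ref{lem:neuron}(b), by which the binomial parameters are Lipschitz and bounded away from $0$ and $1$. By Eq.~\eqref{eq:bound}, $V\preceq R$, and the orthogonality of $m$ and $s-m$,
\[
\|\xi(u)-\hat\xi(u)\|\le2\Bigl\|\bar m(u)-\sum_ta_{ut}\bar m(t)\Bigr\|+\Bigl\|\sum_ta_{ut}(s-m)(t)\Bigr\|
\le3\Bigl\|\bar m(u)-\sum_ta_{ut}\bar s(t)\Bigr\| .
\]
Finally, convolve both laws with $\gamma_{R-V}$. They become $\mathrm{law}(h)$ and $\gamma_Q$, since $\Cov(Y)=\Cov(m)+V$. Optimize $a$ and let $T\to\infty$.
\end{proof}

\paragraph{Gaussian patterns fade.}

\begin{lemma}\label{lem:gauss}
A limit state with $h\sim\gamma_Q$ is trivial.
\end{lemma}

\begin{proof}
Dividing characteristic functions shows that $\xi$ is centered Gaussian with covariance $Q-R=\Cov(m)$. Let $\lambda_T\in[0,1]$ be the least number such that $\Cov(m)\preceq\lambda_T^2Q$ on $(-T,0]$.

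Take $f=\sum_{-T<t\le0}a_ts(t)$ with $\sum a_t^2=1$, and put $G(h)=\E[f\mid h]$. Let $T\ge2$ and $T'=T+\lceil K\log T\rceil$. By Lemma~\ref{lem:neuron}(b), $G$ is uniformly within $T^{-2}$ of a function $G'$ of the inputs in $(-T',0]$. On that interval, $\xi$ is an independent summand of a Gaussian vector with covariance $\lambda_{T'}^2Q$, which is in turn an independent summand of $h$. The Hermite expansion therefore gives $\Var\,\E[G'\mid\xi]\le\lambda_{T'}^2\Var\,G'$.

By Lemma~\ref{lem:neuron}(c), $\Var\,G\le\Var f-c$ and $c\le\Var f\le T$. Since $\E[f\mid\xi]=\sum a_tm(t)$, we obtain
\[
\lambda_T\le\Bigl(1-\frac c{2T}\Bigr)\lambda_{T'}+\frac K{T^2}.
\]
The iterates of $T\mapsto T'$ satisfy $T_j=O(j\log j)$, so $\sum1/T_j=\infty$. Iteration gives $\lambda_T\le K/T$. As $\lambda_T$ is nondecreasing, it vanishes identically. The same argument applies to every time shift.
\end{proof}

\paragraph{Stationary families of limit states.}

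\begin{lemma}\label{lem:stat}
Under any shift-invariant probability measure on limit states, almost every state is trivial.
\end{lemma}

\begin{proof}
We construct a second decomposition $h=\xi^*+\zeta^*$ whose pattern is recoverable from the future. First apply Lemma~\ref{lem:aux} to all time shifts, with $d(u)\le1$. It gives $D(\mathrm{law}(h)\|\gamma_Q)\le K$ on all of $\Z$, so $\mathrm{law}(h)\ll\gamma_Q$.

On the $L^2$ space of a state, consider the operators $\Gamma_T=T^{-1}\sum_{t=1}^T\bar s(t)\otimes\bar s(t)$. Apply Birkhoff's theorem to the state together with two independent copies of $s$. It shows that, for almost every state, $\Gamma_T$ converges in Hilbert--Schmidt norm to a compact positive operator $\Gamma$. The limit does not depend on where the average starts. Let $P$ be the projection onto the closure of its range. Then the range of $P$ lies in the closed span of $\{\bar s(t):t\ge t_1\}$ for every $t_1$.

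By Eq.~\eqref{eq:bound}, the map $\bar s(t)\mapsto h(t)$ extends to a bounded linear operator $\mathsf W$ on the closed span. It also extends to an isometry into $L^2(\gamma_Q)$. By absolute continuity, the two extensions are given by the same functions of $h$. Define
\[
m^*=\E s+P\bar s,\qquad \xi^*=\mathsf WP\bar s,\qquad \zeta^*=h-\xi^*,\qquad R^*=\Cov(s-m^*).
\]
These objects commute with time shifts. They depend measurably on the state, because spectral projections of $\Gamma$ are iterated limits of polynomials in $\Gamma_T$. Writing $R^*_T$ for the restriction to $[1,T]$, we have
\begin{equation}\label{eq:weak}
T^{-1}\|R^*_T\|_{\rm op}=\|(1-P)\Gamma_T(1-P)\|_{\rm op}\to0 .
\end{equation}
We repeatedly use the following consequence of shift invariance: a bounded function of the state vanishes almost surely if the time averages of its absolute value tend to zero.

\emph{Step 1: $\zeta^*$ has law $\gamma_{R^*}$ and is independent of $\xi^*$.} This is true under $\gamma_Q$. Let $f_t$ be the time shifts of a bounded Lipschitz function of finitely many coordinates of $(\xi^*,\zeta^*)$, and put $G_t=f_t-\int f_t(\xi^*,z)\gamma_{R^*}(dz)$. Let $\sigma_t$ be the sign of $\E G_t$. By the Gaussian Poincar\'e inequality and Eq.~\eqref{eq:weak}, $T^{-1}\sum_{t\le T}\sigma_tG_t\to0$ in probability under $\gamma_Q$. By absolute continuity, the same holds under the true law. Hence $T^{-1}\sum_{t\le T}|\E G_t|\to0$, and $\E G_0=0$. A countable family of functions proves the claim.

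\emph{Step 2: $m^*$ is a function of $\xi^*$.} Let $\Pi=\E[\,\cdot\mid\xi^*]$ and $f=\sum_{t=1}^Ta_ts(t)$ with $\sum a_t^2=1$. By Lemma~\ref{lem:neuron}, $\Var(f\mid h)\le K$. Moreover, $\E[f\mid h]$ is uniformly within $K$ of a $K$-Lipschitz function of $h(1),\dots,h(T)$. Step 1 and the Poincar\'e inequality give
\[
\|(1-\Pi)f\|^2\le K(1+\|R_T^*\|_{\rm op})=o(T).
\]
Thus $(1-\Pi)\Gamma(1-\Pi)=0$, and the range of $P$ lies in that of $\Pi$.

\emph{Step 3: $\E[s-m^*\mid\xi^*]=0$.} Let $P_j$ be the spectral projection of $\Gamma$ onto $[1/j,\infty)$, which has finite rank. Let $f_t$ be the time shifts of a bounded Lipschitz function of finitely many coordinates of $\mathsf WP_j\bar s$. These coordinates lie in a bounded subset of a finite-dimensional space, so $\{f_t\}$ is relatively compact in $L^2$. For any fixed $f\in L^2$, Eq.~\eqref{eq:weak} gives $T^{-1}\sum_{t\le T}\E[(s-m^*)(t)f]^2\to0$. By compactness, this remains true with $f_t$ in place of $f$. Hence $\E[(s-m^*)(0)f_0]=0$. Let $j\to\infty$.

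These steps show that $m^*=\E[s\mid\xi^*]$, and that $p$, $R^*$ and the law of $\xi^*$ satisfy (L1). The pair $(s,h)$ is unchanged. For the other half of (L2), note that $(m^*,\xi^*)$ is an $L^2$ limit of finite affine combinations of $s$ and the corresponding linear combinations of $h$. Apply these combinations to the fields that realize $(s,h)$, and clip the result to $[0,1]$. Since $m^*\in[0,1]$, the clipping error vanishes in $L^2$ in the limit. By Lemma~\ref{lem:field}(a), so does its image under $W$.

We have obtained a limit state in which $d(u)=0$ for every time origin. Lemma~\ref{lem:aux} gives $h\sim\gamma_Q$. Lemma~\ref{lem:gauss} now applies to the original state.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Average the backward time shifts of a limit state. By compactness, a subsequence of the averages converges to a shift-invariant measure. By Lemma~\ref{lem:stat}, the continuous function $\sum_{u\le0}\kappa^{|u|}\|\bar m(u)\|$ has integral zero under this measure. It therefore tends to zero along a sequence of time origins going to $-\infty$. Apply Lemma~\ref{lem:aux} at these origins, with $d(u)\le\|\bar m(u)\|$. We get $h\sim\gamma_Q$, and Lemma~\ref{lem:gauss} finishes the proof.
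\end{proof}

\subsection*{Linear stability}
We return to tree states. Put $\mu=\E\theta$, $m(t)=\theta(s(t))$, $\xi=Wm$ and
\[
\Delta=\sup_t\|\bar m(t)\|.
\]
From now on, $o(1)$ refers to $C\to\infty$, uniformly over tree states and times. Proposition~\ref{prop:limit} gives $\Delta=o(1)$.

Let $\E_0$ denote expectation when the $C$ inputs are independent with law $\mu$. The linear response is $\chi(t,u)=\E_0\,\partial_u\phi_t(h)$. It vanishes for $u\ge t$ and is bounded by $K\kappa^{t-u}$. We write $\chi^k$ for its matrix powers.

\begin{lemma}\label{lem:stab}
For large $C$, we have $\sup_t\sum_u|\chi^k(t,u)|\le Ke^{-ck}$.
\end{lemma}

\begin{proof}
First let $\chi$ be the response in a trivial limit state, where $h\sim\gamma_Q$. Projection onto linear functions of $h$, Gaussian integration by parts and Lemma~\ref{lem:neuron}(c) give $Q\succeq\chi Q\chi^{\top}+c\,\mathrm{Id}$. Fix $t$ and put $g_j^2=\sum_k|\chi^k(t,t-j)|^2$. Iterating the inequality yields $\sum_jg_j^2\le1/c$.

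Let $\Phi_z=\sum_kz^k\chi^k$ for complex $z$ with $|z|=2^{1/n_0}$, where $n_0$ is chosen below. Only $k\le j$ contributes to $\Phi_z(t,t-j)$, so $|\Phi_z(t,t-j)|\le2\sqrt{j+1}\,g_j$ for $j<n_0$. For $v\le t-n$, splitting each product at its first time not exceeding $t-n$ gives
\[
\Phi_z(t,v)=\sum_{j<n}\ \sum_{u\le t-n}\Phi_z(t,t-j)\,z\chi(t-j,u)\,\Phi_z(u,v).
\]
Fix $v_0$ and put $\Psi(t)=\sum_{v\ge v_0}|\Phi_z(t,v)|$. For every $n\le n_0$ it follows that
\[
\Psi(t)\le Kn_0+K\sqrt n\,b_n\max_{u<t}\Psi(u),\qquad b_n=\sum_{j<n}g_j\kappa^{n-j}.
\]
Since $\sum b_n^2\le K$, some $n\le n_0$ has $nb_n^2\le K/\log n_0$. Choose $n_0$ so large that the coefficient of the maximum is then at most $1/2$. Induction on $t$ gives $\Psi\le2Kn_0$, uniformly in $v_0$. Cauchy's formula gives $\sum_u|\chi^k(t,u)|\le2Kn_0\,2^{-k/n_0}$.

Choose $k_0$ that makes this bound at most $1/4$. Along a sequence of tree states converging to a limit state, $\chi$ converges entrywise by the central limit theorem, and it is dominated by $K\kappa^{t-u}$. By Proposition~\ref{prop:limit}, all tree states with large $C$ therefore satisfy $\sup_t\sum_u|\chi^{k_0}(t,u)|\le1/2$. Submultiplicativity proves the lemma.
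\end{proof}

\subsection*{Expansion in the synaptic weight}
The next lemma shows that differences in the mean $m$ control differences in all other spike-train statistics. It also isolates the nonlinear effect of large inputs.

\begin{lemma}\label{lem:expand}
For large $C$, a tree state with $\Delta=0$ is homogeneous. Moreover, for each $\eta\in(0,1)$ there is an $\ell$ such that every tree state satisfies
\begin{equation}\label{eq:lin}
\bar m=\chi W\bar m+\bar b+e,
\end{equation}
where $b$ and $e$ are functions of the field $\theta$ with
\[
|b(t)|\le K\sum_{t-\ell\le u<t}\kappa^{t-u}|\xi(u)|\one\{|\xi(u)|>\eta\},\qquad
\|e(t)\|\le K(\eta+o(1))\Delta .
\]
The constant $K$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Put $w=C^{-1/2}$ and $d_J=\theta(s_J)-\mu(s_J)$. For a constant $\rho\ge1$ chosen below, let
\[
\Delta_*=\sup_{J\ne\emptyset}\rho^{1-|J|}\|d_J\|\in[\Delta,1].
\]
Let $G$, $U$ and $n$ be as in Lemma~\ref{lem:neuron}(a). Given the field $\theta$, let $\E_\tau$ denote expectation for independent inputs with laws $\mu+\tau(\theta_c-\mu)$, where $0\le\tau\le1$.

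Write $h=h^c+w\bar s_c$. Expanding in the binary variables $s_c(u)$ gives $G(h)=\sum_{J\subset U}(s_c)_J\,G_J(h^c)$. Here $G_J$ is a mixed difference of $G$ with step $w$ in the variables of $J$. Hence $G_J$ and its first and second derivatives are bounded by $K(Kw)^{|J|}$, and
\[
\frac d{d\tau}\E_\tau G=\sum_{\emptyset\ne J\subset U}\ \sum_c(d_J)_c\,\E_\tau G_J(h^c).
\]
Replace $h^c$ by $h$. By Taylor's formula this changes $\E_\tau G_J$ by at most
\[
K(Kw)^{|J|}\Bigl(w\sum_{u\in U}|\bar m_c(u)|+w^2n^2\Bigr).
\]
For any bounded field, $C^{-1}\sum_cx_c=\E x+wWx$. With $x=|d_J||\bar m(u)|$, Lemma~\ref{lem:field}(a) bounds the norm of this average by $(\Delta+2w)\|d_J\|$. So the replacement changes the term of $J$, in norm, by at most $Kn^2(\Delta+w)w^{-1}(Kw)^{|J|}\|d_J\|$.

After the replacement, that term is $w^{-1}(Wd_J)\E_\tau G_J(h)$. Its norm is at most $Kw^{-1}(Kw)^{|J|}\|d_J\|$. For $J=\{u\}$ it equals $\xi(u)(\E_\tau\partial_uG+O(wn))$. Sum over $J$, using $\binom nk\le n^k/k!$, and integrate over $\tau$. We obtain
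\begin{equation}\label{eq:exp}
\Bigl\|\E_1G-\E_0G-\sum_{u\in U}\beta_u\xi(u)\Bigr\|\le Kn^3e^{Kw\rho n}(\Delta+w\rho)\Delta_*,
\qquad\beta_u=\int_0^1\E_\tau\partial_uG\,d\tau .
\end{equation}

Now average over $S$. Then $\E_1G$ becomes $\theta_o(s_I)$, while $\E_0G$ becomes a constant. We have $|\beta_u|\le K$ and $\|\xi(u)\|\le2\Delta$. If $w\rho$ is small enough, the exponential moment of $n$ gives
\[
\|d_I\|\le K_*^{|I|}\bigl(\Delta+(\Delta+w\rho)\Delta_*\bigr),
\]
with $K_*\ge1$ independent of $\rho$. Choose $\rho=K_*$. Since $\Delta+w\rho=o(1)$, we get $\Delta_*\le2K_*\Delta$ for large $C$. This proves the first assertion.

The derivation of Eq.~\eqref{eq:exp} also applies to $\partial_uG$ and to any interval $[0,\tau]$. Hence $\beta'_u=\beta_u-\E_0\partial_uG$ satisfies $|\beta_u'|\le K$ and $\|\beta_u'\|\le Kn^3e^{Kwn}\Delta$. Take $I=\{t\}$ in Eq.~\eqref{eq:exp} and average over $S$. The terms $\xi(u)\E_0\partial_uG$ give $(\chi\xi)(t)$. The terms $\beta_u'\xi(u)\one\{|\xi(u)|\le\eta\}$ have total norm at most $K\eta\Delta$. The terms with $|\xi(u)|>\eta$ have averaged coefficients bounded by $K\kappa^{t-u}$. Those with $t-u\le\ell$ define $b(t)$, and the others have total norm at most $\eta\Delta$ if $\ell$ is large. Subtracting expectations gives Eq.~\eqref{eq:lin}.
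\end{proof}

\subsection*{Rare neurons cannot sustain a pattern}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that there are tree states with $C\to\infty$ and $\Delta>0$. All limits below are taken along this sequence. Fix $\eta\in(0,1)$, and let $K_\eta$ denote constants that may depend on $\eta$. By Lemmas~\ref{lem:field}(a) and \ref{lem:stab}, Eq.~\eqref{eq:lin} can be iterated:
\begin{equation}\label{eq:series}
\bar m=\sum_{k\ge0}\chi^kW^k(\bar b+e),\qquad
\Delta\le K\sup_t\|b(t)\|+K(\eta+o(1))\Delta .
\end{equation}
It therefore suffices to prove that, for every $a>0$,
\begin{equation}\label{eq:goal}
\sup_t\bigl\|\xi(t)\one\{|\xi(t)|>a\}\bigr\|=o(\Delta).
\end{equation}
Indeed, this gives $\sup_t\|b(t)\|=o(\Delta)$, and Eq.~\eqref{eq:series} is then contradictory for small $\eta$.

\emph{A short description of the pattern.} Put
\[
\cN(a)=\Delta^{-2}\sup_t\Prob(|\xi(t)|>a)\le4/a^2 .
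\]
Then $\|b(u)\|\le K\Delta$ and $\Prob(b(u)\ne0)\le\ell\cN(\eta)\Delta^2$.

Fix $t$. In the series for $\bar m(t)$, drop $e$ and keep only the terms involving $b(u)$ with $t-\ell'\le u\le t$. These terms have $k\le\ell'$. Round each $b(u)$ towards zero to a multiple $\eta'j(u)$ of a mesh $\eta'$, and clip the resulting sum to $[-1,1]$. If $\ell'$ is large and $\eta'$ small, depending only on $\eta$, we obtain a field $y$ with
\[
\|\bar m(t)-y\|\le K(\eta+o(1))\Delta .
\]
Consequently $X=Wy$ satisfies
\begin{equation}\label{eq:close}
\|\xi(t)-X\|\le K(\eta+o(1))\Delta .
\end{equation}

The value $y_v$ is a function of the list $z_v$ of the integers $j(u)$ at the vertices within distance $\ell'$ below $v$. The lists of the children determine $z_o$, except for the integers at the root. So Lemma~\ref{lem:field}(b) gives $\cI(y)\le\cI(z)\le\sum_uH(j(u))$.

To bound these entropies, compare the law of $j=j(u)$ with the weights $1$ at $0$ and $\Delta^2e^{-j^2}$ elsewhere. This gives $H(j)\le\Prob(j\ne0)\log\Delta^{-2}+\E j^2+\Delta^2$. Therefore
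\begin{equation}\label{eq:info}
\cI(y)\le K_\eta\bigl(\cN(\eta)+o(1)\bigr)\Delta^2\log(1/\Delta).
\end{equation}

\emph{The cost of a large input.} Let $\Prob'$ be the law under which $y_1,\dots,y_C$ are independent, with the same marginals. Under $\Prob'$, the variable $X$ is a sum of independent centered terms bounded by $2w$, with total variance at most $K\Delta^2$. Also $|X|\le2/w$. Bennett's inequality gives
\[
\Prob'(|X|>a)\le2\exp\Bigl[-\frac a{4w}\log\Bigl(1+\frac{2wa}{K\Delta^2}\Bigr)\Bigr].
\]
The right side increases with $w$, so $w$ may be replaced by any larger number. Replacing it by an arbitrarily small constant shows that, for fixed $a$, this probability is eventually smaller than any power of $\Delta$. Replacing it by $2/a$ shows that, for small $\Delta$, the probability is at most $2\Delta^{a^2/8}$ for all $a$. Hence $\E'\Delta^{-X^2/16}\le3$. By the Cauchy--Schwarz inequality, for fixed $a$ and $\Lambda$ we eventually have
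\[
\E'\bigl[\Delta^{-\Lambda-X^2/32}\one\{|X|>a\}\bigr]\le\Delta^3 .
\]
Apply the entropy inequality $\E f\le\cI(y)+\log\E'e^f$ to $f=\log(1/\Delta)(\Lambda+X^2/32)\one\{|X|>a\}$. With Eq.~\eqref{eq:info} it yields
\begin{equation}\label{eq:cost}
\E\bigl[(\Lambda+X^2/32)\one\{|X|>a\}\bigr]\le K_\eta\bigl(\cN(\eta)+o(1)\bigr)\Delta^2 ,
\end{equation}
uniformly in $t$.

\emph{Conclusion.} We use Eq.~\eqref{eq:cost} twice. Since $\cN(\eta)\le4/\eta^2$ and $\Lambda$ is arbitrary, $\Prob(|X|>a)=o(\Delta^2)$. Eq.~\eqref{eq:close} and Chebyshev's inequality give $\limsup\cN(2a)\le K\eta^2/a^2$. As $\eta$ is arbitrary, $\cN(a)\to0$ for every $a>0$.

In particular $\cN(\eta)\to0$, so Eq.~\eqref{eq:cost} now gives $\|X\one\{|X|>a\}\|=o(\Delta)$. Finally,
\[
|\xi(t)|\one\{|\xi(t)|>2a\}\le2|\xi(t)-X|+|X|\one\{|X|>a\}.
\]
The norm of the left side is thus at most $K(\eta+o(1))\Delta$ for every $\eta$. This proves Eq.~\eqref{eq:goal}.

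Hence $\Delta=0$ for all tree states with large $C$, and Lemma~\ref{lem:expand} shows that they are homogeneous.
\end{proof}

\subsection*{Several populations}
Group the $M$ neurons with index $i$ into one site. The sites are connected by $M^2C$ independent permutations, so the input tree has $M^2C$ children per vertex. Properties (W1)--(W3) and the entropy inequalities of Lemma~\ref{lem:field} apply to this tree. Let $W^{\alpha\beta}$ be the normalized sum over the $C$ children that belong to the projection from $\beta$ to $\alpha$. The input has the components $h^{\alpha\beta}=W^{\alpha\beta}s^\beta$. Constants may now depend on $M$. Lemma~\ref{lem:neuron} holds with vector inputs, and the reduction to tree states is unchanged. Each child contributes the train of a single neuron, so homogeneity is needed only for the marginal laws $\theta^\beta$.

A limit state has one covariance $R^\beta=\Cov(s^\beta-m^\beta)$ for each population. The noises $\zeta^{\alpha\beta}\sim\gamma_{R^\beta}$ are independent, because they come from disjoint sets of children. Likewise, $\gamma_Q$ stands for the product of the laws $\gamma_{Q^\beta}$ over all pairs $(\alpha,\beta)$. In Lemma~\ref{lem:aux} we construct covariances $V^\beta\preceq R^\beta$ together, and estimate $\xi^{\alpha\beta}$ from $k^{\alpha\beta}$ with the coefficients of population $\beta$. In Lemma~\ref{lem:gauss} we take the largest $\lambda_T$ over the populations. In Lemma~\ref{lem:stat} we form $\Gamma^\beta$ and $P^\beta$ from $s^\beta$ and put $\xi^{*\alpha\beta}=\mathsf W^{\alpha\beta}P^\beta\bar s^\beta$.

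The linear response needs one more observation. For a path $\omega=(\alpha_0,\dots,\alpha_k)$ of populations, let $\chi_\omega$ be the product of the kernels $\chi^{\alpha_{j-1}\alpha_j}$, and define $W_\omega$ likewise. The $k$-th term of Eq.~\eqref{eq:series} now has the entries $\sum_\omega\chi_\omega(t,u)W_\omega$, summed over paths with given endpoints. Different paths use different words. By (W2), such an entry therefore has norm at most $(k+1)(\sum_\omega\chi_\omega(t,u)^2)^{1/2}$.

In a trivial limit state, $Q^\alpha\succeq\sum_\beta\chi^{\alpha\beta}Q^\beta(\chi^{\alpha\beta})^\top+c\,\mathrm{Id}$. Iteration bounds $\sum_u\sum_\omega\chi_\omega(t,u)^2$, summed over paths of all lengths, by a constant. Choose isometries $S^{\alpha\beta}$ of a Hilbert space with mutually orthogonal ranges, and consider the operator-valued kernel with entries $\chi^{\alpha\beta}(t,u)S^{\alpha\beta}$. The entries of its $k$-th power have norm exactly $(\sum_\omega\chi_\omega(t,u)^2)^{1/2}$. The rest of the proof of Lemma~\ref{lem:stab} applies to this kernel with operator norms in place of absolute values. This gives the geometric convergence of Eq.~\eqref{eq:series}.

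In Lemma~\ref{lem:expand} and the final argument, the monomials $s_J$ refer to one neuron. The quantities $\Delta$, $\Delta_*$ and $\cN$ include a maximum over populations or projections, and the lists $z_v$ contain the rounded sources of all populations. The estimates are applied to each $X=W^{\alpha\beta}y^\beta$. This proves the theorem for every $M$.

\begin{thebibliography}{99}
\bibitem{SDG} Schwalger T, Deger M, Gerstner W. Towards a theory of cortical columns: From spiking neurons to interacting neural populations of finite size. PLoS Comput Biol. 2017;13(4):e1005507.
\bibitem{Greven} Greven NE, Ranft J, Schwalger T. How random connectivity shapes the fluctuating dynamics of finite-size neural populations. arXiv:2412.16111; 2024.
\bibitem{vVS} van Vreeswijk C, Sompolinsky H. Chaotic balanced state in a model of cortical circuits. Neural Comput. 1998;10:1321--1371.
\bibitem{Brunel} Brunel N. Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons. J Comput Neurosci. 2000;8:183--208.
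\bibitem{Lerchner} Lerchner A, Ursta C, Hertz J, Ahmadi M, Ruffiot P, Enemark S. Response variability in balanced cortical networks. Neural Comput. 2006;18:634--659.
\bibitem{Dummer} Dummer B, Wieland S, Lindner B. Self-consistent determination of the spike-train power spectrum in a neural network with sparse connectivity. Front Comput Neurosci. 2014;8:104.
\bibitem{Wieland} Wieland S, Bernardi D, Schwalger T, Lindner B. Slow fluctuations in recurrent networks of spiking neurons. Phys Rev E. 2015;92:040901.
\bibitem{DP} Derrida B, Pomeau Y. Random networks of automata: a simple annealed approximation. Europhys Lett. 1986;1:45--49.
\bibitem{DGZ} Derrida B, Gardner E, Zippelius A. An exactly solvable asymmetric neural network model. Europhys Lett. 1987;4:167--173.
\bibitem{Metz} Metz FL. Dynamical mean-field theory of complex systems on sparse directed networks. arXiv:2406.06346; 2024.
\bibitem{MetzPC} Metz FL, P\'erez Castillo I. Dynamical cavity method for continuous-time complex systems on sparse random graphs. arXiv:2606.08689; 2026.
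\bibitem{LRW} Lacker D, Ramanan K, Wu R. Local weak convergence for sparse networks of interacting processes. Ann Appl Probab. 2023;33:843--888.
\bibitem{BAG} Ben Arous G, Guionnet A. Large deviations for Langevin spin glass dynamics. Probab Theory Relat Fields. 1995;102:455--509.
\bibitem{Touboul} Touboul J. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893; 2026.
\bibitem{HGS} Hertz JA, Grinstein G, Solla SA. Memory networks with asymmetric bonds. AIP Conf Proc. 1986;151:212--218.
\bibitem{CS} Crisanti A, Sompolinsky H. Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model. Phys Rev A. 1987;36:4922--4939.
\bibitem{Hatchett} Hatchett JPL, Wemmenhove B, P\'erez Castillo I, Nikoletopoulos T, Skantzos NS, Coolen ACC. Parallel dynamics of disordered Ising spin systems on finitely connected random graphs. J Phys A. 2004;37:6201--6220.
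\bibitem{Bowen} Bowen L. The ergodic theory of free group actions: entropy and the $f$-invariant. Groups Geom Dyn. 2010;4:419--432.
\bibitem{BS18} Backhausz \'A, Szegedy B. On large-girth regular graphs and random processes on trees. Random Struct Algorithms. 2018;53:389--416.
\bibitem{BS19} Backhausz \'A, Szegedy B. On the almost eigenvectors of random regular graphs. Ann Probab. 2019;47:1677--1725.
\bibitem{BC} Bordenave C, Collins B. Eigenvalues of random lifts and polynomials of random permutation matrices. Ann Math. 2019;190:811--875.
\bibitem{Haagerup} Haagerup U. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. Invent Math. 1979;50:279--293.
\bibitem{Furstenberg} Furstenberg H. Ergodic behavior of diagonal measures and a theorem of Szemer\'edi on arithmetic progressions. J Anal Math. 1977;31:204--256.
\bibitem{Zimmer} Zimmer RJ. Extensions of ergodic group actions. Illinois J Math. 1976;20:373--409.
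\bibitem{Datko} Datko R. Uniform asymptotic stability of evolutionary processes in a Banach space. SIAM J Math Anal. 1972;3:428--445.
\bibitem{Sly} Sly A. Reconstruction for the Potts model. Ann Probab. 2011;39:1365--1406.
\end{thebibliography}

\end{document}
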